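\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,latexsym}

\newtheorem{theo}{{\bfseries Theorem}}[section]
\newtheorem{prop}[theo]{{\bfseries Proposition}}
\newtheorem{lem}[theo]{{\bfseries Lemma}}
\newtheorem{cor}[theo]{{\bfseries Corollary}}
\newtheorem{df}[theo]{{\bfseries Definition}}
\newtheorem{ex}[theo]{{\bfseries Example}}

\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ep}{\varepsilon}
\newcommand{\pf}{{\bfseries Proof:} }
\newcommand{\epf}{\par $\Box$ \vspace{.5cm}}

\numberwithin{equation}{section}

\begin{document}

\title[Smale Strategies on Large Networks]{Smale Strategies on Large Networks: \\ Coalitions, Containment and Amenability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Iterated Prisoner's Dilemma played in overlapping groups on a network of bounded degree. Strategies are uniformly good if every finite set of dissenters bears, in total, at least a fixed fraction of the loss it causes. When the first defection in a group is the most harmful one, as in linear games, we show that such strategies exist exactly when a local spectral radius of the network exceeds the cost-benefit ratio. They can then be taken to be randomized Smale plans which use only the average payoffs within a bounded distance. A Cayley graph admits uniformly good strategies for every Prisoner's Dilemma if and only if the group is amenable. For the linear game on random regular graphs below the threshold, we find the exponent of the least damage compatible with deterring all coalitions.
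\end{abstract}

\maketitle

\section{Introduction}
\vspace{.5cm}

The strategies which Smale proposed in \cite{Sm} for the Iterated Prisoner's Dilemma remember nothing about the past except the time average of the payoffs. Akin, Plaskacz and Zwierzchowska showed in \cite{APZ} that this is enough to protect cooperation in a symmetric game with $n$ players. Their good plans restore cooperation from any position, and no set of dissenters can raise its mean payoff above the cooperative level. However, the protection weakens as the population grows. A lone dissenter is deterred by lowering the payoff of everybody, and he bears less than $1/n$ of the loss which he causes.

We ask when cooperation can be protected in a way which does not weaken with size. Each player belongs to a bounded number of $n$-person groups and uses the same action in all of them. A profile of strategies is \emph{uniformly good} if there is a $\theta > 0$ such that every finite set of dissenters loses, in total and in long-term average, at least $\theta$ times the loss of the whole population.

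The difficulty is that the only way to punish is to defect. A punishment which stops somewhere tends to be profitable for the players at its edge, and a coalition can stage a provocation in order to collect these profits. Whether this can be avoided depends on two numbers. One is the ratio $\kappa < 1$ between the gain of a lone defector and the harm he does to the rest of his group. The other is the local spectral radius $\rho \leq 1$ of the random walk on the network. We prove the following.

\begin{itemize}
\item If $\rho > \kappa$, then there is a uniformly good Smale plan. It restores cooperation after arbitrary initial play, and every player beyond a fixed distance from the dissenters defects only finitely often. The constants do not depend on the size of the population (Theorem \ref{theoA}).

\item Suppose that no defection harms a fellow member of the group more than the first one harms a cooperator. This holds in all linear games. If $\rho \leq \kappa$, then no profile of strategies is uniformly good, even if every player sees and remembers all the play in the network (Theorem \ref{theoB}).

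\item A network admits uniformly good strategies for every $n$-person Prisoner's Dilemma if and only if $\rho = 1$. For a Cayley graph this means that the group is amenable. In the two-person linear game with benefit $b$ and cost $c$, a single $\theta$ serves for all finite graphs which are regular of degree $\Delta \geq 3$ if and only if
$$ \frac{b}{c} \ > \ \frac{\Delta}{2\sqrt{\Delta - 1}} $$
(Corollaries \ref{coramen} and \ref{correg}).

\item When $b/c$ is strictly below this value, consider a large random $\Delta$-regular graph and ask only that no coalition can gain. A fraction $\ep$ of permanent defectors then forces an overall defection rate of $\ep^{\nu_* + o(1)}$, for an explicit $\nu_* < \frac{1}{2}$, and Smale plans approach this exponent (Theorem \ref{theoC}). Above the threshold the rate can be held to $O(\ep)$.
\end{itemize}

As in \cite{APZ}, a set of dissenters is judged by its total payoff, and some of its members may in fact follow the plan. The negative results depend on this. Our plans are randomized and use more information than the simple plans of \cite{APZ}. The data for each player are still two numbers, his own average payoff and the average mean payoff of his groups. But a player must know, for everyone within a bounded distance, on which side of a fixed line this pair lies.

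Smale's two-player results were extended by Akin \cite{A17}. Smale strategies on a fixed finite network were introduced by Behrstock, Bena\"im and Hirsch \cite{BBH}. Punishment by contagion, and the problem of recovering from it, go back to Kandori \cite{Ka} and Ellison \cite{El}; for networks see Nava and Piccione \cite{NP}. Sugaya and Wolitzky \cite{SW} showed that a few committed defectors can destroy cooperation in large anonymous games. Jackson, Rodriguez-Barraquer and Tan \cite{JRT} studied networks in which a breakdown stays local, in a model where links can be cut one at a time. Our use of Perron vectors reverses an idea of Elliott and Golub \cite{EG}, who use them to find changes of effort which benefit everyone. Amenability was recently shown by Hutchcroft, Rospuskova and Tamuz \cite{HRT} to govern a different problem, that of coordination with local communication.

\section{The Game and the Network}
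\vspace{.5cm}

Each group plays the $n$-person Prisoner's Dilemma of \cite{APZ}, with $n \geq 2$. If $k$ members cooperate, then a cooperator is paid $p_k$, a defector is paid $r_k$, and the mean payoff in the group is denoted $m_k$. In particular, $m_0 = r_0$ and $m_n = p_n$. The assumptions are
\begin{equation}\label{game}
\begin{gathered}
p_1 < \dots < p_n, \qquad r_0 < \dots < r_{n-1}, \qquad m_0 < \dots < m_n, \\
p_k < r_{k-1} \quad \text{for } k = 1, \dots, n.
\end{gathered}
\end{equation}
They imply that $p_k < m_k < r_k$ for $0 < k < n$.

We call the positive numbers $p_{k+1} - p_k$ and $r_k - r_{k-1}$, for $0 < k < n$, the \emph{increments}. When one member switches to defection, the payoff of each other member falls by an increment. Let
$$ \tau = r_{n-1} - p_n, \qquad h = (n-1)(p_n - p_{n-1}), $$
and let $h_0$ be $n-1$ times the largest increment. Define
\begin{equation}\label{kappa}
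\kappa = \tau/h, \qquad \kappa_0 = \tau/h_0.
\end{equation}
Since $m_{n-1} < m_n$, we have $0 < \kappa_0 \leq \kappa < 1$. We call the game \emph{front-loaded} when $p_n - p_{n-1}$ is the largest increment, i.e. when $\kappa_0 = \kappa$.

\begin{ex}\label{exlin} In the \emph{linear game} each cooperator pays a cost $c > 0$ and a benefit $b > c$ is divided among the other members. Thus, $p_k = b\frac{k-1}{n-1} - c$, $r_k = b\frac{k}{n-1}$ and $m_k = (b-c)\frac{k}{n}$. This game satisfies (\ref{game}) and is front-loaded, with $\kappa = c/b$. \end{ex}

A \emph{network} is a finite or countable set $V$ of players together with a family of $n$-element subsets, the \emph{groups}. Player $i$ belongs to $\mu_i$ groups, and we always assume that $1 \leq \mu_i \leq \Delta$ for some finite $\Delta$. When $n = 2$ a network is a graph of bounded degree. Two players are \emph{neighbors} if they share a group. This defines a distance, and $B_R(j)$ is the set of players at distance at most $R$ from $j$. We do not assume that the network is connected, so a family of finite networks can be treated as one network.

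The \emph{random walk} moves from $i$ by choosing one of his groups and then one of its other members, both uniformly. Its transition matrix $P$ satisfies $\mu_i P(i,l) = \mu_l P(l,i)$, and so $P$ is symmetric for the inner product $\langle f, f' \rangle = \sum_i \mu_i f(i) f'(i)$. If $i$ and $l$ are neighbors, then $P(i,l) \geq 1/N$, where $N = (n-1)\Delta$.

\begin{df}\label{dfrho} Let $\rho_R(j)$ be the maximum of $\langle f, Pf \rangle / \langle f, f \rangle$ over the nonzero functions $f$ which vanish outside $B_R(j)$. The \emph{local spectral radius} of the network is
$$ \rho \ = \ \sup_R \ \inf_{j \in V} \ \rho_R(j). $$
\end{df}

For a connected, vertex transitive graph, $\rho$ is the usual spectral radius of the random walk. Kesten \cite{K1,K2} proved that it is $2\sqrt{\Delta - 1}/\Delta$ for the $\Delta$-regular tree, and that it equals $1$ for a Cayley graph of a finitely generated group exactly when the group is amenable. A single finite network has $\rho = 1$. For finite networks the content of our results lies in the uniformity of the constants.

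\section{Outcomes and Uniformly Good Strategies}
\vspace{.5cm}

Consider one round of play. Let $\delta_i$ be $1$ if player $i$ defects and $0$ otherwise. For $i$ in a group $e$, let $u_i^e$ be his payoff in $e$ minus $p_n$, and let $g^e$ be $p_n$ minus the mean payoff in $e$. The \emph{gain} and the \emph{local loss} of player $i$ are
$$ u_i = \sum_{e \ni i} u_i^e, \qquad g_i = \sum_{e \ni i} g^e. $$
Let $\gamma = p_n - m_{n-1}$ and $\Gamma = p_n - r_0$. If nobody in $e$ defects, then $u_i^e = g^e = 0$, and otherwise $\gamma \leq g^e \leq \Gamma$. So there is a constant $K \geq 1$, depending only on the game, such that for $i \in e$
\begin{equation}\label{basic}
|u_i^e| \ \leq \ K g^e, \qquad \gamma \delta_i \ \leq \ g^e \ \leq \ \Gamma \sum_{l \in e} \delta_l.
\end{equation}

In repeated play we write $U_i^T, G_i^T$ and $D_i^T$ for the sums of $u_i, g_i$ and $\delta_i$ over the first $T$ rounds. The pair
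\begin{equation}\label{pair}
(x_i^T, y_i^T) \ = \ \Big( p_n + \frac{U_i^T}{\mu_i T}, \ p_n - \frac{G_i^T}{\mu_i T} \Big)
\end{equation}
consists of the time averages of the payoff of $i$ per group and of the mean payoff in his groups. It lies in the planar strategy set of \cite{APZ}. A \emph{Smale plan} gives each player's probability of defecting in round $T+1$ as a fixed function of the pairs (\ref{pair}), with the players randomizing independently. It has \emph{range} $R$ if player $i$ uses only the pairs of the players in $B_R(i)$.

A \emph{limit point} $(\bar u, \bar g, d)$ is a coordinatewise limit of $\frac{1}{T}(U^T, G^T, D^T)$ along a subsequence. Limit points exist by compactness. The total loss of the population is $\sum_{i \in V} \bar g_i$. When finite, it equals $- \sum_{i \in V} \bar u_i$.

A general strategy may use the whole history of play in the network, the calendar and common random signals. Given a profile of strategies, a set $S$ of \emph{dissenters} may replace their strategies by any others, chosen jointly, while the remaining players, the \emph{followers}, keep theirs. As usual, the dissenters do not see the followers' private coin tosses for the current round.

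\begin{df}\label{dfgood} A profile is \emph{uniformly good}, with constant $\theta > 0$, if for every finite set $S$ of dissenters and every behavior of $S$, almost surely every limit point satisfies
\begin{equation}\label{good}
- \sum_{i \in S} \bar u_i \ \geq \ \theta \sum_{i \in V} \bar g_i.
\end{equation}
It is \emph{coalition-proof} if the same holds with $\theta = 0$.
\end{df}

With $S$ empty, (\ref{good}) says that the followers converge to complete cooperation. In general it implies that the dissenters can reach the cooperative payoff on average only if everyone receives it. This is the main property of good plans in \cite[Theorem 4.5]{APZ}. The computation preceding that theorem shows that, in a single group, the good simple plans with slope $\lambda \in (\frac{n-1}{n}, 1)$ satisfy (\ref{good}) with best constant $\theta = 1 - \frac{n-1}{n\lambda} < \frac{1}{n}$.

\section{Local Smale Plans}
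\vspace{.5cm}

We first construct punishments from which nobody profits. Throughout, $\eta$ is a number with $0 < \eta \leq \frac{1}{4}$ such that $2 \eta \Gamma$ is at most the smallest increment.

A \emph{pattern} is a function $\psi : V \to [0,1]$. We write $\E_\psi$ for the expectation when each player $i$ defects independently with probability $\psi(i)$. The pattern is \emph{costly at} $i$ if
\begin{equation}\label{costly}
\E_\psi [u_i + 2 \eta g_i] \ \leq \ 0,
\end{equation}
and it is \emph{costly} if this holds for all $i$.

\begin{lem}\label{lemcomp} If $\psi'$ is costly at $i$, $\psi(i) = \psi'(i)$, and $\psi \geq \psi'$ at the neighbors of $i$, then $\psi$ is costly at $i$. In particular, every pattern is costly where it vanishes, and the maximum of a family of costly patterns, only finitely many of which are nonzero at any one player, is costly. \end{lem}

\pf When another member of $e$ switches to defection, $u_i^e$ falls by an increment and $g^e$ rises by at most $\Gamma$. Hence, $u_i + 2\eta g_i$ does not increase. This proves the first statement. For the others, compare with the zero pattern and with a member of the family which attains the maximum at $i$.
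\epf

\begin{df}\label{dfplan} A \emph{penalty system} consists of a number $\eta$ as above, an integer $M \geq 2K/\eta$, and costly patterns $\psi^j$, for $j \in V$, with $\psi^j = 1$ on $B_{2M}(j)$. We require that only finitely many of the $\psi^j$ are nonzero at any one player.

Player $j$ is \emph{flagged} at time $T$ when
$$ A_j^T \ = \ U_j^T + \eta G_j^T \ > \ 0. $$
In the \emph{associated Smale plan}, player $i$ defects in round $T+1$ with probability
$$ \max \, \{ \psi^j(i) : j \text{ is flagged at time } T \}, $$
where the maximum of the empty set is $0$.
\end{df}

Nobody is flagged at time $0$. For $T \geq 1$, player $j$ is flagged exactly when $(x_j^T, y_j^T)$ lies below the line through $(p_n,p_n)$ with slope $1/\eta$. So this is a Smale plan. By Lemma \ref{lemcomp} the pattern which it prescribes is always costly.

\begin{prop}\label{propsystem} Assume that $\rho_{R_0}(j) \geq \rho_0 > \kappa$ for all $j$. Then there are a penalty system, an integer $R$ and an $\ep_0 \in (0,1]$ such that the support of each $\psi^j$ is a connected subset of $B_R(j)$ on which $\psi^j \geq \ep_0$. The numbers $\eta, M, R$ and $\ep_0$ depend only on the game, $\Delta$, $R_0$ and $\rho_0$. \end{prop}

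\pf We use two kinds of pattern. In this proof, $C$ denotes constants depending only on the game and $\Delta$.

\emph{Small eigenfunctions.} Let $v \in V$ and $B = B_{R_0}(v)$. By the Perron--Frobenius Theorem there is a function $\phi^v$, positive on $B$, zero elsewhere and with maximum $1$, such that $P\phi^v = \rho_{R_0}(v)\phi^v$ on $B$. Thus,
$$ \rho_0 \phi^v \ \leq \ P \phi^v \ \leq \ \phi^v \qquad \text{on } B. $$
It follows that $\phi^v(l) \leq N \phi^v(i)$ whenever $l$ is a neighbor of $i \in B$, and so $\phi^v \geq N^{-2R_0}$ on $B$.

Let $\psi = \ep_1 \phi^v$ with $0 < \ep_1 \leq 1$, and let $i \in B$. If at most one member of a group $e \ni i$ defects, then
$$ u_i^e \ = \ \tau \delta_i - \frac{h}{n-1} \sum_{l \in e, \, l \neq i} \delta_l. $$
Summed over $e \ni i$, the right side is $\mu_i(\tau \delta_i - h P\delta(i))$. Two or more members of $e$ defect with probability at most $C \psi(i)^2$. Using also (\ref{basic}), we obtain
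$$ \E_\psi u_i \ \leq \ \mu_i \psi(i) (\tau - h\rho_0 + C \ep_1), \qquad \E_\psi g_i \ \leq \ \mu_i \psi(i) \, n \Gamma. $$
Since $h \rho_0 > \tau$, we can fix $\ep_1$ and $\eta$ so that $C \ep_1 + 2 \eta n \Gamma \leq h\rho_0 - \tau$. Then every $\ep_1 \phi^v$ is costly.

\emph{Slowly varying patterns.} Suppose that all members of a group $e \ni i$ defect with the same probability $t$. By symmetry, $\E u_i^e = - \E g^e$, and so
$$ \E[u_i^e + 2\eta g^e] \ = \ -(1 - 2\eta) \E g^e \ \leq \ - \gamma t/2. $$
If the members other than $i$ lower their probability to $st$, the left side changes by at most $C(1-s)t$. Fix $s \in (0,1)$ with $C(1-s) \leq \gamma/2$. By Lemma \ref{lemcomp}, a pattern $\psi$ is costly at $i$ provided that
\begin{equation}\label{slow}
\psi(l) \ \geq \ s \, \psi(i) \qquad \text{for every neighbor } l \text{ of } i.
\end{equation}

We now join the two kinds. Let $M = \lceil 2K/\eta \rceil$, choose an integer $J \geq 1$ with $s^J \leq \ep_1 N^{-2R_0}$, and let $L = 2M + J$. Define
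$$ \chi^j(i) \ = \ \begin{cases} s^{\max(0, \, \dist(i,j) - 2M)} & \text{if } \dist(i,j) < L, \\ 0 & \text{otherwise.} \end{cases} $$
Let $\psi^j$ be the maximum of $\chi^j$ and of the patterns $\ep_1 \phi^v$ with $\dist(v,j) = L$.

If $\psi^j(i)$ is zero or equals one of these $\ep_1 \phi^v(i)$, then $\psi^j$ is costly at $i$ by Lemma \ref{lemcomp}. Otherwise, $\psi^j(i) = \chi^j(i) > 0$, and we check (\ref{slow}). It is clear for a neighbor $l$ with $\dist(l,j) < L$. If $\dist(l,j) = L$, then $\psi^j(i) = s^{J-1}$ and $\psi^j(l) \geq \ep_1 \phi^l(l) \geq s^J$. Thus, $\psi^j$ is costly. The remaining statements hold with $R = L + R_0$ and $\ep_0 = s^J$.
\epf

For the next two propositions, fix any penalty system and a finite set $S$ of dissenters. Play in the first $T_0 \geq 0$ rounds is arbitrary, and after that the followers use the associated plan. Constants $C$ may depend on the game, $\Delta$ and the numerical parameters of the plan, but not on $V$, $S$, $T_0$ or $T$. We write $a_i = u_i + \eta g_i$ for the change in $A_i$ during a round, with a superscript for the round when needed.

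It would not be enough for the neighbors of a flagged player to punish him. Dissenters can move payoff among themselves by defecting against one another, and so those who exploit the followers need not be the ones who are flagged. This is the reason for the wide region on which $\psi^j = 1$.

\begin{prop}\label{propcoal} Whatever the dissenters do, with probability one, for all $T \geq T_0$,
\begin{equation}\label{coal}
\sum_{i \in S} U_i^T \ + \ \frac{\eta}{2} \sum_{i \in S} G_i^T \ \leq \ C (T_0 + 1) |S|.
\end{equation}
\end{prop}

\pf First consider a single round and a finite set $Q$ of players. Let $\partial Q$ be the set of players outside $Q$ with a neighbor in $Q$. In each group, $\sum_{i \in e} (u_i^e + g^e) = 0$. Hence,
$$ \sum_{i \in Q} a_i \ \leq \ \sum_{i \in Q} (u_i + g_i) \ = \ - \sum_{e \cap Q \neq \emptyset} \ \sum_{l \in e \setminus Q} (u_l^e + g^e). $$
A defector receives at least the mean payoff of the group, so for him $u_l^e + g^e \geq 0$. For a cooperator we use (\ref{basic}). This gives
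\begin{equation}\label{cut}
\sum_{i \in Q} a_i \ \leq \ K \sum_{l \in \partial Q, \ \delta_l = 0} g_l.
\end{equation}

Now fix the play and a time $T \geq T_0$. Let $W$ be the set of dissenters who are flagged at time $T$. For $j \in W$, let $t_j$ be the least integer in $[T_0,T]$ such that $B_M(j)$ contains a flagged player at each of the times $t_j, \dots, T$. For $0 \leq \ell \leq M$ and $T_0 \leq t \leq T$, define
$$ Q_\ell(t) \ = \ S \ \cap \ \bigcup \, \{ B_\ell(j) : j \in W, \ t_j \leq t \}. $$
These sets increase with $\ell$ and with $t$.

Let $\ell < M$ and $l \in \partial Q_\ell(t)$. Then $l \in B_{\ell + 1}(j)$ for some $j \in W$ with $t_j \leq t$, and so $l$ is within distance $2M$ of a player who is flagged at time $t$. If $l$ is a follower, he defects in round $t+1$. If he is a dissenter, he lies in $Q_{\ell+1}(t) \setminus Q_\ell(t)$. These differences are disjoint subsets of $S$ as $\ell$ varies. So (\ref{cut}) implies
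\begin{equation}\label{shells}
\sum_{\ell = 0}^{M-1} \ \sum_{i \in Q_\ell(t)} a_i^{t+1} \ \leq \ K \sum_{i \in S} g_i^{t+1}.
\end{equation}

Next, let $i \in Q_\ell(T)$ and let $t$ be the first time at which $i \in Q_\ell(t)$. Then $t = t_j$ for some $j \in W$ with $i \in B_M(j)$. If $t > T_0$, the minimality of $t_j$ shows that $i$ was not flagged at time $t-1$, and so $A_i^t \leq C$. If $t = T_0$, then $A_i^t \leq C T_0$. Moreover, $Q_\ell(T)$ contains every dissenter $i$ with $A_i^T > 0$. Therefore,
$$ \sum_{i \in S} A_i^T \ \leq \ \sum_{i \in Q_\ell(T)} A_i^T \ \leq \ C(T_0+1)|S| \ + \ \sum_{t = T_0}^{T-1} \ \sum_{i \in Q_\ell(t)} a_i^{t+1}. $$
Average over $\ell = 0, \dots, M-1$ and apply (\ref{shells}) to get
$$ \sum_{i \in S} (U_i^T + \eta G_i^T) \ \leq \ C(T_0+1)|S| \ + \ \frac{K}{M} \sum_{i \in S} G_i^T. $$
Since $K/M \leq \eta/2$, this proves (\ref{coal}).
\epf

Because the patterns are costly, punishment does not keep producing new flags.

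\begin{prop}\label{propflag} If $j$ and all his neighbors are followers, then the expected number of times $T \geq T_0$ at which $j$ is flagged is at most $C(T_0 + 1)$. \end{prop}

\pf We have $|a_j| \leq (K+1) g_j$ and $g_j \leq \Delta \Gamma$. So we can fix $\alpha > 0$ such that in every round $\alpha |a_j| \leq 1$ and $2 \alpha a_j^2 \leq \eta g_j/2$.

Let $\Phi(x) = \exp(\alpha x)$ for $x \leq 0$ and $\Phi(x) = 1 + \alpha x$ for $x \geq 0$. This function is positive, increasing and continuously differentiable. It satisfies $\Phi'' \leq \alpha \Phi'$ away from $0$, and $\Phi'(x+y) \leq \exp(\alpha|y|) \Phi'(x)$. By Taylor's formula,
$$ \Phi(x+y) \ \leq \ \Phi(x) + \Phi'(x)(y + 2\alpha y^2) \qquad \text{when } \alpha|y| \leq 1. $$
By the choice of $\alpha$,
$$ a_j + 2 \alpha a_j^2 \ \leq \ (u_j + 2\eta g_j) - \frac{\eta}{2} g_j. $$
Let $\E_T$ denote expectation conditioned on the first $T$ rounds, with $T \geq T_0$. In round $T+1$, player $j$ and his neighbors play according to a costly pattern. Hence,
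\begin{equation}\label{drift}
\E_T \, \Phi(A_j^{T+1}) \ \leq \ \Phi(A_j^T) \ - \ \frac{\eta}{2} \, \Phi'(A_j^T) \, \E_T \, g_j^{T+1}.
\end{equation}
The subtracted term is never negative. If $j$ is flagged, then $\Phi'(A_j^T) = \alpha$ and $j$ defects, so that the term is at least $\eta \alpha \gamma/2$. Take expectations and sum over $T$. The result follows because $\Phi > 0$ and $\Phi(A_j^{T_0}) \leq 1 + T_0$.
\epf

\begin{theo}\label{theoA} For any game satisfying (\ref{game}) and any network with $\rho > \kappa$, there is a uniformly good Smale plan of finite range $R$.

If the followers adopt it after $T_0$ rounds of arbitrary play, then (\ref{good}) still holds. Furthermore, for each player at distance greater than $R+1$ from all the dissenters, the expected number of defections after round $T_0$ is at most $C(T_0+1)$.

If $\inf_j \rho_{R_0}(j) \geq \rho_0 > \kappa$, then $R$, $C$ and $\theta$ can be chosen to depend only on the game, $\Delta$, $R_0$ and $\rho_0$. \end{theo}

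\pf We use the plan associated with the system of Proposition \ref{propsystem}. It has range $R$. Let $S^+ = S \cup \partial S$. A follower defects only when somebody within distance $R$ of him is flagged. So the bound on the number of defections follows from Proposition \ref{propflag}.

To prove (\ref{good}), fix $i \in V$. By Proposition \ref{propflag}, almost surely there is a time after which all flagged players in $B_R(i)$ belong to $S^+$. We claim that from then on
\begin{equation}\label{charge}
\gamma \ep_0 \, \E_T \, \delta_i^{T+1} \ \leq \ \sum_{v \in S \cap B_{2R+1}(i)} \E_T \, g_v^{T+1}.
\end{equation}
For $i \in S$ this follows from (\ref{basic}). Suppose that $i$ is a follower who defects with positive probability. Then $i$ is in the support of $\psi^j$ for some flagged $j \in S^+$. This support contains a follower $l$ with a neighbor $v \in S$. Indeed, if $j \in \partial S$ we take $l = j$, and if $j \in S$ we take the first follower on a path from $j$ to $i$ within the support. Player $l$ defects with probability at least $\ep_0$, and so $\E_T \, g_v^{T+1} \geq \gamma \ep_0$. As $\dist(v,i) \leq 2R+1$, the claim is proved.

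By the strong law of large numbers for bounded martingale differences, (\ref{charge}) passes to time averages. Almost surely, every limit point satisfies
$$ \gamma \ep_0 \, d_i \ \leq \ \sum_{v \in S \cap B_{2R+1}(i)} \bar g_v \qquad \text{for all } i \in V. $$
Balls of radius $2R+1$ have bounded size. Summing over $i$ and using (\ref{basic}) and (\ref{coal}), we obtain
$$ \sum_{i \in V} \bar g_i \ \leq \ n \Delta \Gamma \sum_{i \in V} d_i \ \leq \ C \sum_{v \in S} \bar g_v \ \leq \ - \frac{2C}{\eta} \sum_{v \in S} \bar u_v. $$
This is (\ref{good}).
\epf

In particular, if a fraction $\ep$ of a finite population dissents, then all but a fraction $C\ep$ eventually cooperate in every round.

\vspace{.3cm}
{\bfseries Remark:} The plan also tolerates errors. Suppose that there are no dissenters, but that each chosen action is reversed with conditional probability at most $\xi$. Since $\Phi$ is Lipschitz, this adds at most $C\xi$ to the right side of (\ref{drift}). So for each player the expected long-run frequency of flags, and hence of defections, is at most $C\xi$, whatever the size of the network.

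\section{The Threshold}
\vspace{.5cm}

For the converse we let one player defect forever and examine the coalitions which could have sponsored him.

\begin{theo}\label{theoB} If some profile of strategies, of any kind, is uniformly good with constant $\theta$, then for every player $j$
\begin{equation}\label{lower}
\rho_R(j) \ \geq \ \kappa_0 + \frac{\theta \gamma}{2 h_0} \qquad \text{whenever} \quad R^2 \geq \frac{h_0}{\theta \gamma}.
\end{equation}
In particular, $\rho > \kappa_0$. For a front-loaded game the following are therefore equivalent.
\begin{itemize}
\item[(i)] $\rho > \kappa$.
\item[(ii)] There is a uniformly good Smale plan of finite range.
\item[(iii)] There is a uniformly good profile of strategies.
\end{itemize}
\end{theo}

\pf Let $j$ always defect while everyone else uses the given profile. For every finite set $S$ containing $j$, this is a possible behavior of $S$ as a set of dissenters. There are countably many such sets. So we can choose a play and a limit point for which (\ref{good}) holds for all of them at once. Of course, $d_j = 1$.

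If the other members of a group $e$ cooperate, then $u_i^e = \tau \delta_i$. Each of their defections lowers $u_i^e$ by at most $h_0/(n-1)$. Hence,
\begin{equation}\label{linear}
\bar u_i \ \geq \ \mu_i \big( \tau d_i - h_0 \, Pd(i) \big).
\end{equation}

Define
$$ \chi_i = \max \Big( 0, \, 1 - \frac{\dist(i,j)}{R} \Big), \qquad f = \chi d, \qquad w = \chi^2 d, $$
and let $Z = \sum_{i \in B_R(j)} \mu_i d_i$. Notice that $Z \geq \langle f,f \rangle > 0$ and that $\sum_i \bar g_i \geq \gamma Z$. For $0 \leq t < 1$ the set $\{ w > t \}$ is finite and contains $j$. Applying (\ref{good}) to these sets gives
$$ \sum_i w_i \bar u_i \ = \ \int_0^1 \sum_{w_i > t} \bar u_i \ dt \ \leq \ - \theta \gamma Z. $$
With (\ref{linear}) this becomes
\begin{equation}\label{rayleigh}
h_0 \langle w, Pd \rangle \ \geq \ \tau \langle f,f \rangle + \theta \gamma Z.
\end{equation}

The symmetry of $\mu_i P(i,l)$ yields the standard localization identity
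$$ \langle w, Pd \rangle - \langle f, Pf \rangle \ = \ \frac{1}{2} \sum_{i,l} \mu_i P(i,l) (\chi_i - \chi_l)^2 d_i d_l. $$
In a nonzero term both $i$ and $l$ lie in $B_R(j)$, and $|\chi_i - \chi_l| \leq 1/R$. So the right side is at most $Z/(2R^2)$. If $R^2 \geq h_0/(\theta\gamma)$, then (\ref{rayleigh}) implies
$$ h_0 \langle f, Pf \rangle \ \geq \ \tau \langle f,f \rangle + \frac{\theta \gamma}{2} Z \ \geq \ \Big( \tau + \frac{\theta \gamma}{2} \Big) \langle f,f \rangle. $$
Since $f$ vanishes outside $B_R(j)$, this proves (\ref{lower}).

When $\kappa_0 = \kappa$, we have shown that (iii) implies (i). Theorem \ref{theoA} says that (i) implies (ii), and (ii) obviously implies (iii).
\epf

For a game which is not front-loaded, the two theorems leave the range $\kappa_0 < \rho \leq \kappa$ undecided. This gap does not affect the next result.

\begin{cor}\label{coramen} A network admits a uniformly good profile for every game satisfying (\ref{game}) if and only if $\rho = 1$, and then Smale plans of finite range suffice. For a Cayley graph of a finitely generated group, this happens if and only if the group is amenable. \end{cor}

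\pf Every game has $\kappa < 1$, so Theorem \ref{theoA} applies when $\rho = 1$. If $\rho < 1$, apply Theorem \ref{theoB} to a linear game with $\rho \leq c/b < 1$. The last statement follows from Kesten's theorem.
\epf

\begin{cor}\label{correg} Consider the linear game with $n = 2$, and let $\Delta \geq 3$. There is a $\theta > 0$ such that every finite $\Delta$-regular graph admits a uniformly good profile with constant $\theta$ if and only if $b/c > \Delta/(2\sqrt{\Delta - 1})$. \end{cor}

\pf Let $\hat\rho_R$ be the value of $\rho_R$ on the $\Delta$-regular tree. It increases to $2\sqrt{\Delta-1}/\Delta$. For any $\Delta$-regular graph, the covering map from the tree sends the closed walks at the center of a ball of radius $R$ injectively to closed walks at $j$ within $B_R(j)$. The exponential growth rates of the numbers of such walks of even length are $\Delta \hat\rho_R$ and $\Delta \rho_R(j)$. Hence, $\rho_R(j) \geq \hat\rho_R$. If $c/b < 2\sqrt{\Delta-1}/\Delta$, then Theorem \ref{theoA} applies to all these graphs with the same $R_0$ and $\rho_0$.

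Conversely, there are finite $\Delta$-regular graphs with girth greater than $2R+1$, and for them $\rho_R(j) = \hat\rho_R$. Given $\theta$, choose $R$ as in (\ref{lower}) to obtain $c/b < \hat\rho_R \leq 2\sqrt{\Delta-1}/\Delta$.
\epf

The simple plans of \cite{APZ}, in which a player looks only at his own pair, do not reach the threshold.

\begin{ex}\label{exlattice} Consider the linear game with $n = 2$ on the lattice $\Z^3$, for which $\rho = 1$. Suppose that each follower defects exactly when his own pair (\ref{pair}) is above the line through $(p_2,p_2)$ with a fixed slope $\lambda \in (\frac{1}{2},1)$. If $c/b > 0.35$, then a lone permanent defector gains. \end{ex}

\pf The argument of \cite[Proposition 3.3]{APZ} applies without change and shows that the limit pair of each follower $i$ is on the line. That is,
$$ \frac{b-c}{2} \big( d_i + Pd(i) \big) \ = \ \lambda \big( b \, Pd(i) - c \, d_i \big). $$
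Thus, $d_i = \omega Pd(i)$, where $\omega = (2\lambda b - b + c)/(2 \lambda c + b - c)$ lies in $(0,1)$. Iterating, we see that $d_i$ is at most the probability that the walk from $i$ ever reaches the defector $j$. So $Pd(j)$ is at most the return probability of the walk on $\Z^3$, which is $0.3405\dots$. Hence, $\bar u_j = 6(c - b \, Pd(j)) > 0$.
\epf

\section{Below the Threshold}
\vspace{.5cm}

Below the threshold it is still possible to deter every coalition, but the punishments must spread. We determine by how much for the linear game with $n = 2$ on $\Delta$-regular graphs, $\Delta \geq 3$. In this case
\begin{equation}\label{donation}
u_i = \Delta \big( c \, \delta_i - b \, P\delta(i) \big), \qquad g_i = \Delta \, \frac{b-c}{2} \big( \delta_i + P\delta(i) \big).
\end{equation}
The function
$$ \Lambda(\nu) \ = \ \frac{(\Delta-1)^{\nu} + (\Delta-1)^{1-\nu}}{\Delta} $$
decreases from $1$ to $2\sqrt{\Delta-1}/\Delta$ as $\nu$ goes from $0$ to $\frac{1}{2}$. For a limit point on a finite graph, we call $\bar d = \frac{1}{|V|}\sum_i d_i$ the \emph{defection rate}.

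We will use the following standard fact, see \cite[Section 4.6]{HLW}. For every $\zeta > 0$ there is a $\sigma > 0$ such that a uniformly random $\Delta$-regular graph has, with probability tending to one as $|V| \to \infty$, the property
\begin{equation}\label{sparse}
|Q| \leq \sigma |V| \quad \Longrightarrow \quad Q \text{ spans at most } (1 + \zeta)|Q| \text{ edges.}
\end{equation}

\begin{theo}\label{theoC} Assume that $1 < b/c < \Delta/(2\sqrt{\Delta-1})$, and define $\nu_* \in (0,\frac{1}{2})$ by $\Lambda(\nu_*) = c/b$. The constants $C$ below depend only on $b, c, \Delta$ and $\nu$.

(a) Let $0 < \nu < \nu_*$. Every finite, connected, $\Delta$-regular graph has a coalition-proof Smale plan, with no bound on its range, with the following property. If a fraction $\ep \geq 0$ of the players dissent in any manner, then, after any initial play, almost surely every limit point has $\bar d \leq C \ep^\nu$.

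(b) Let $\nu > \nu_*$. With probability tending to one as $|V| \to \infty$, a random $\Delta$-regular graph has the following property. For every coalition-proof profile of strategies, if any set consisting of a fraction $\ep$ of the players always defects, then almost surely every limit point has $\bar d \geq \ep^\nu/C$.
\end{theo}

\pf (a) Let $\Lambda = \Lambda(\nu)$, so that $c/b < \Lambda < 1$. The numbers $s = (\Delta-1)^{-\nu}$ and $\tilde s = (\Delta-1)^{\nu-1}$ satisfy $0 < \tilde s < s < 1$ and are the roots of $(\Delta-1)x^2 - \Delta \Lambda x + 1 = 0$. For integers $t \geq 0$ define
$$ F(t) \ = \ \frac{(1 - \tilde s)s^t - (1-s)\tilde s^{\,t}}{s - \tilde s}, $$
and let $F(t) = 1$ for $t < 0$. Then $F(0) = F(1) = 1$ and $0 < F(t) \leq C s^t$. The function is nonincreasing, because $F(t) - F(t+1)$ is a positive multiple of $s^t - \tilde s^{\,t}$ for $t \geq 0$. Also,
$$ F(t-1) + (\Delta-1)F(t+1) \ = \ \Delta \Lambda F(t) \qquad \text{for } t \geq 1. $$

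For any $M$ let $\psi^j(i) = F(\dist(i,j) - 2M)$. On $B_{2M}(j)$ we have $P\psi^j = \psi^j = 1$. Any other player has a neighbor who is one step closer to $j$, and his remaining neighbors are at most one step farther. So $P\psi^j \geq \Lambda \psi^j$ everywhere. By (\ref{donation}),
$$ \E_{\psi^j}[u_i + 2\eta g_i] \ \leq \ \Delta \Big( \frac{c}{\Lambda} - b + \eta(b-c)\Big(1 + \frac{1}{\Lambda}\Big) \Big) P\psi^j(i). $$
This is nonpositive for a small $\eta$ which does not depend on $M$. Taking $M = \lceil 2K/\eta \rceil$, we obtain a penalty system.

The associated plan is coalition-proof by Proposition \ref{propcoal}. By Proposition \ref{propflag}, eventually only players in $S \cup \partial S$ are flagged. So $\bar d = 0$ if $S$ is empty, and otherwise $d_i \leq C s^{\dist(i,S)}$ for all $i$. At most $2(\Delta-1)^t|S|$ players are at distance $t$ from $S$. If $t_0$ is the least integer with $(\Delta-1)^{t_0} \geq 1/\ep$, then
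$$ \bar d \ \leq \ C \ep \sum_{t=0}^{t_0} (\Delta-1)^{(1-\nu)t} \ + \ C s^{t_0} \ \leq \ C \ep^\nu. $$

(b) We may assume that $\nu \leq \frac{1}{2}$. Let $q = 1/\nu$. The function $H(z) = z^\nu + z^{1-\nu}$ is concave. Let $\alpha z + \beta$ be its tangent at $z_0 = 1/(\Delta-1)$. Then
$$ \alpha = \nu z_0^{\nu-1} + (1-\nu) z_0^{-\nu} \geq 1, \qquad \beta = (1-\nu) z_0^{\nu} + \nu z_0^{1-\nu} \leq 1, $$
and $\alpha + (\Delta-1)\beta = (\Delta-1)H(z_0) = \Delta \Lambda(\nu)$. Putting $z = (y/x)^q$ in the inequality $H(z) \leq \alpha z + \beta$, we see that for $x \geq y \geq 0$
\begin{equation}\label{young}
x^{q-1}y + y^{q-1}x \ \leq \ \beta(x^q + y^q) + (\alpha - \beta) y^q.
\end{equation}
Since $\Lambda(\nu) < c/b$, we can choose $\zeta > 0$ so that
$$ \Lambda' \ = \ \Lambda(\nu) + (\alpha - \beta)\zeta/\Delta \ < \ c/b. $$
Assume that the graph satisfies (\ref{sparse}).

Let $f \geq 0$ be supported on at most $\sigma|V|$ vertices. Applying (\ref{sparse}) to the sets $\{ f^q > t \}$ and integrating over $t > 0$, we find that the sum of $\min(f_i,f_l)^q$ over the edges $\{i,l\}$ is at most $(1+\zeta)\sum_i f_i^q$. So summing (\ref{young}) over the edges gives
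\begin{equation}\label{lq}
\sum_i f_i^{q-1} \, Pf(i) \ \leq \ \Lambda' \sum_i f_i^q.
\end{equation}

Now let a nonempty set $S$ of $\ep|V|$ players always defect. As in the proof of Theorem \ref{theoB}, almost surely every limit point satisfies $\sum_{i \in Q} \bar u_i \leq 0$ for all $Q \supset S$. Let $t_1 = \bar d/\sigma$. If $t_1 \geq \frac{1}{2}$, then $\bar d \geq \sigma/2$ and we are done. Otherwise, let $f = \max(0, d - t_1)$. By Markov's inequality its support has at most $\sigma|V|$ vertices.

The function $f$ takes its maximum at every point of $S$. So every nonempty set $\{ f^{q-1} > t \}$ contains $S$, and integration over $t$ yields $\sum_i f_i^{q-1} \bar u_i \leq 0$. Since $f \leq d \leq f + t_1$, (\ref{donation}) and (\ref{lq}) imply
$$ \frac{c}{b} \sum_i f_i^q \ \leq \ \sum_i f_i^{q-1} \, Pd(i) \ \leq \ \Lambda' \sum_i f_i^q \ + \ t_1 \sum_i f_i^{q-1}. $$
By H\"older's inequality, and because $f \geq \frac{1}{2}$ on $S$,
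$$ t_1 \ \geq \ \Big( \frac{c}{b} - \Lambda' \Big) \Big( \frac{1}{|V|} \sum_i f_i^q \Big)^{1/q} \ \geq \ \frac{1}{2} \Big( \frac{c}{b} - \Lambda' \Big) \ep^\nu. $$
As $\bar d = \sigma t_1$, this completes the proof.
\epf

{\bfseries Remark:} Take $\ep = 1/|V|$, so that there is one permanent defector on a large random regular graph, and consider the least number of defections per round with which a coalition-proof population can answer him. Above the threshold of Corollary \ref{correg} this number stays bounded as the graph grows. Strictly below the threshold it is $|V|^{1 - \nu_* + o(1)}$. Since $\nu_*$ tends to $\frac{1}{2}$ at the threshold, the exponent jumps there from $0$ to $\frac{1}{2}$.

\vspace{1cm}

\begin{thebibliography}{99}

\bibitem{A17} E. Akin, \emph{Good strategies for the Iterated Prisoner's Dilemma: Smale vs. Markov}, J. Dyn. Games \textbf{4} (2017), 217--253.

\bibitem{APZ} E. Akin, S. Plaskacz and J. Zwierzchowska, \emph{Smale strategies for the $n$-person Iterated Prisoner's Dilemma}, arXiv:1802.03829 (2018).

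\bibitem{BBH} K. Behrstock, M. Bena\"im and M. W. Hirsch, \emph{Smale strategies for network Prisoner's Dilemma games}, J. Dyn. Games \textbf{2} (2015), 141--155.

\bibitem{EG} M. Elliott and B. Golub, \emph{A network approach to public goods}, J. Polit. Econ. \textbf{127} (2019), 730--776.

\bibitem{El} G. Ellison, \emph{Cooperation in the Prisoner's Dilemma with anonymous random matching}, Rev. Econ. Stud. \textbf{61} (1994), 567--588.

\bibitem{HLW} S. Hoory, N. Linial and A. Wigderson, \emph{Expander graphs and their applications}, Bull. Amer. Math. Soc. \textbf{43} (2006), 439--561.

\bibitem{HRT} T. Hutchcroft, O. Rospuskova and O. Tamuz, \emph{Local coordination and the geometry of social networks}, arXiv:2602.12571 (2026).

\bibitem{JRT} M. O. Jackson, T. Rodriguez-Barraquer and X. Tan, \emph{Social capital and social quilts: network patterns of favor exchange}, Amer. Econ. Rev. \textbf{102} (2012), 1857--1897.

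\bibitem{Ka} M. Kandori, \emph{Social norms and community enforcement}, Rev. Econ. Stud. \textbf{59} (1992), 63--80.

\bibitem{K1} H. Kesten, \emph{Symmetric random walks on groups}, Trans. Amer. Math. Soc. \textbf{92} (1959), 336--354.

\bibitem{K2} H. Kesten, \emph{Full Banach mean values on countable groups}, Math. Scand. \textbf{7} (1959), 146--156.

\bibitem{NP} F. Nava and M. Piccione, \emph{Efficiency in repeated games with local interaction and uncertain local monitoring}, Theor. Econ. \textbf{9} (2014), 279--312.

\bibitem{Sm} S. Smale, \emph{The Prisoner's Dilemma and dynamical systems associated to non-cooperative games}, Econometrica \textbf{48} (1980), 1617--1634.

\bibitem{SW} T. Sugaya and A. Wolitzky, \emph{A few bad apples spoil the barrel: an anti-folk theorem for anonymous repeated games with incomplete information}, Amer. Econ. Rev. \textbf{110} (2020), 3817--3835.

\end{thebibliography}

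\end{document}
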